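# The size of local certificates for winning strategies in the μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winning strategy certifies the result of μ-calculus model checking, but its checker has to search the game for cycles. We ask how many bits must be attached to each state if the checker sees only one state and its outgoing transitions at a time, without state names. For a fixed formula, and strategies that may permit several successors at a diamond, the answer on systems with $n$ states is $r\log n+O(\log\log n)$ for a computable integer $r$. The same law holds for certifying that all paths of a system lie in a fixed nonempty ω-regular language. In both cases $r$ is the largest number of losing cycles through one point all of whose mixtures are winning. On the technical level, we determine the size of universal graphs for every fixed regular condition on cycles, up to a polylogarithmic factor.

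## 1 Introduction

We determine how much information must accompany a winning strategy for it to be checked state by state.

Hofmann and Rueß [7] use partial winning strategies as certificates for μ-calculus model checking, with the aim of keeping the trusted checker small. Three of their four conditions on such a strategy are local. The fourth says that the strategy wins, and they check it by repeated decomposition into strongly connected components. They do without the signatures [15] of earlier certificates [13], which make this last condition local too, at the price of a ranking function for every position of the game. This raises the question of how much of that ranking information a local checker really needs.

Our main result answers this question up to an additive term $O(\log\log n)$. Call losing cycles $w_1,\dots,w_r$ through a common point a *fan* if every concatenation involving at least two of them is winning. For a fixed formula, let $r$ be the size of a largest fan. Then $r\log n-O(1)$ bits per state are necessary and $r\log n+O(\log\log n)$ bits are sufficient (Corollary 1). Thus the cost is always that of a whole number of counters with range $n$. The same holds for fixed ω-regular properties of all paths, and hence for LTL (Corollary 2). There the bound depends only on the property, and the certificate need not refer to any formula, automaton or strategy.

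Certificates with a rank for each pair of a system state and an automaton state are classical [16,9]. Their size is well understood for particular conditions. For parity conditions, the succinct progress measures of Jurdziński and Lazić [8] take $\log n+O(\log\log n)$ bits when the number of priorities is fixed, and Czerwiński et al. [4] proved lower bounds through universal trees. Colcombet, Fijalkow, Gawrychowski and Ohlmann [3] recast such certificates as morphisms into *universal graphs*, and gave size bounds for parity and mean-payoff conditions and some of their combinations. Majumdar, Sağlam and Thejaswini [12] treated Rabin conditions. Casares and Ohlmann [2] characterised memory requirements by ordered universal graphs, where the relevant parameter is width. For a general formula or automaton, applying [8] to the product with the system gives about $\log n$ bits for each subformula or automaton state.

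In contrast, we obtain the exact coefficient of $\log n$ for every regular condition, and we know of no earlier result of this kind. The coefficient can be far smaller than the size of any automaton for the property (Example 3). The lower bound is a counting argument like the one for permutations containing all short patterns [1]. The upper bound is the main work. It tests cycles through idempotents, as in size-change termination [11], and stores ranks in alphabetic codes [5], much as in [8]. Its new step shows that more than $r$ ranks carrying information at the same state and the same scale would yield a fan that is too large.

The result has three limits. Our checkers look only forward and see no names, so they are weaker than those of distributed computing [6]. For branching-time formulas we measure the cost of checking a given strategy that may permit several successors at a diamond; for strategies that permit exactly one, we claim only the upper bound. Finally, the constants depend on the formula, and we do not determine the coefficient of $\log\log n$.

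Section 2 defines strategies and checkers. Section 3 states the theorem on universal graphs, proves its lower bound and derives the two applications. Section 4 proves the upper bound and shows that computing $r$ from a deterministic parity automaton is PSPACE-complete.

## 2 Strategies and Checkers

Logarithms are to base 2. A *system* is a finite labelled transition system, over a fixed finite set of actions, in which every state has an outgoing transition. Parallel transitions are allowed.

Fix a closed μ-calculus formula $\phi$. We use its model checking game as in [7]. Positions are pairs $(\psi,s)$ of a formula and a state, where $\psi$ is one of the finitely many formulas reached from $\phi$ by passing to subformulas and unfolding fixpoints. Player 0 chooses at disjunctions and diamonds, and Player 1 at conjunctions and boxes. A play reaching a proposition stays there, and is won by Player 0 if the proposition is true. All other positions have a priority depending only on $\psi$. Player 0 wins a play if the largest priority occurring infinitely often is even.

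**Definition 1.** A *table* on a system consists of a set of positions, called its domain, a disjunct for each disjunction in the domain, and a nonempty set of $a$-transitions from $s$ for each $(\langle a\rangle\psi,s)$ in the domain. These choices, and all moves from the other positions of the domain, are *permitted*. Permitted moves must stay in the domain. The table is *winning* if Player 0 wins every play that starts in the domain and uses only permitted moves.

The winning tables whose sets of transitions are singletons correspond to the partial winning strategies of [7].

We record a table by *decorations*. The decoration of a state $s$ lists the propositions of $\phi$ true at $s$, the formulas $\psi$ with $(\psi,s)$ in the domain, and the chosen disjuncts. The decoration of a transition lists its action and the diamonds that permit it. There are finitely many possible decorations.

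We also consider systems with an initial state. Such a system *satisfies* a language $L$ of infinite words if every infinite path from the initial state spells a word of $L$. Here the decoration of a state says whether it is initial, and that of a transition is its action.

**Definition 2.** A *local checker* consists of a finite set of labels and a set of accepted views. Given a labelling of the states, the *view* of a state consists of its label, its decoration and the multiset of its outgoing transitions. Each transition is described by its decoration and by the label and decoration of its target. A labelling is accepted if all views are.

The checker is *sound* for a property if every input, of any size, with an accepted labelling has the property. It is *$n$-complete* if every input with the property and at most $n$ states has an accepted labelling.

Let $N_\phi(n)$ be the least number of labels of a sound and $n$-complete checker for the property that a table is winning. Define $N_L(n)$ in the same way for the property of satisfying $L$. The number of bits per state is the logarithm of this number.

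## 3 Cycle Conditions

Graphs are finite and directed, and may have parallel edges. A *cycle* is a nonempty closed path with a chosen starting point; it may repeat vertices and edges.

A *cycle condition* is given by a graph $B$ and a set of its cycles, called *losing*, such that:

- the losing cycles form a regular language over the edges of $B$;
- a cycle $xy$ is losing if and only if $yx$ is;
- for $k\ge1$, a cycle $w$ is losing if and only if $w^k$ is.

A *$B$-graph* is a graph with a morphism to $B$. It is *good* if none of its cycles lies over a losing cycle. A good $B$-graph is *$n$-universal* if every good $B$-graph with at most $n$ vertices has a morphism into it that commutes with the maps to $B$.

**Definition 3.** A *fan* of size $r$ is a list $w_1,\dots,w_r$ of losing cycles starting at the same vertex of $B$ such that no concatenation $w_{i_1}\cdots w_{i_m}$ involving at least two different indices is losing. The *fan number* is the largest size of a fan. It is $0$ if there are no losing cycles.

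We shall see in Section 4.1 that the fan number is finite and computable.

**Theorem 1.** *Fix a cycle condition with $B$ nonempty and fan number $r$. There is a constant $c$ such that the smallest $n$-universal graph has $\Omega(n^r)$ and $O(n^r\log^c n)$ vertices.*

**Example 1.** Let $B$ have one vertex and three loops $1,2,3$, and let a cycle be losing if its largest letter is odd. A concatenation of losing cycles is losing, so $r=1$.

The argument of [4] shows that the logarithmic factor is needed here. For $\delta\le n$, take $\delta$ simple cycles of length $\lfloor n/\delta\rfloor$, each with one edge $2$ and otherwise edges $1$, and chain them by edges $3$. In a good graph, these cycles map injectively into different strongly connected components of the subgraph of edges $1$ and $2$. The $\delta$-th largest such component of an $n$-universal graph thus has at least $\lfloor n/\delta\rfloor$ vertices. Summing over $\delta$ gives $\Omega(n\log n)$.

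### 3.1 The lower bound

Fix nonempty words $w_1,\dots,w_r$ with $r\ge1$, and a set of $m$ *main vertices*. For a tuple $\pi=(\pi_1,\dots,\pi_r)$ of linear orders on this set, build $G_\pi$ as follows. For each $i$, join every main vertex to its immediate $\pi_i$-successor, if it has one, by a fresh path spelling $w_i$.

The graph $G_\pi$ has $O(m)$ vertices. No cycle in it uses paths of only one index $i$.

**Lemma 1.** *Label the vertices of every $G_\pi$ from a common set of fewer than $(m/3)^r$ labels. Then there are $\pi\neq\pi'$ and $i$ with the following property. In the disjoint union of $G_\pi$ and $G_{\pi'}$, one can redirect two edges, each to a main vertex with the same label as its former target, so as to create a cycle that starts at a main vertex of $G_\pi$ and spells a power of $w_i$.*

*Proof.* There are $(m!)^r\ge(m/3)^{mr}$ tuples. So two of them, $\pi$ and $\pi'$, have labellings that agree on the main vertices. Choose $i,u,v$ such that $u$ precedes $v$ in $\pi_i$ and follows it in $\pi'_i$.

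There is a path spelling a power of $w_i$ from $u$ to $v$ in $G_\pi$, and one from $v$ to $u$ in $G_{\pi'}$. Redirect the last edge of each to the other copy of its target. ∎

If the $w_i$ form a fan, every $G_\pi$ is a good $B$-graph. Take $m=\Theta(n)$ and label the $G_\pi$ by their morphisms into an $n$-universal graph. The redirection preserves these morphisms and creates a losing cycle. So the universal graph has at least $(m/3)^r$ vertices. This proves the lower bound of Theorem 1, the case $r=0$ being trivial.

We postpone the upper bound to Section 4 and first draw the consequences.

### 3.2 Local certification of winning tables

Let $B_\phi$ have as vertices the state decorations that occur in winning tables. Its edges are the decorated transitions, with the decorations of their ends, that occur in winning tables. The decorations determine the permitted moves along any path of $B_\phi$. Call a cycle losing if some permitted play that follows its infinite repetition is lost by Player 0.

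This is a cycle condition. Invariance under rotation and powers is clear. For regularity, record for each path the triples $(\psi,p,\psi')$ such that a permitted play leads along it from $\psi$ to $\psi'$ with largest priority $p$. Write $r(\phi)$ for the fan number.

A table is winning exactly when its decorated system is a good $B_\phi$-graph. Indeed, a table that is not winning has a permitted cycle of positions that is lost. If this cycle stays within one state, the decoration of that state is not in $B_\phi$. Otherwise it follows a cycle of the system, and this cycle is losing if it lies over $B_\phi$ at all. The converse is immediate.

**Corollary 1.** *For every fixed closed formula $\phi$, the integer $r(\phi)$ is computable and*
$$r(\phi)\log n-O(1)\ \le\ \log N_\phi(n)\ \le\ r(\phi)\log n+O(\log\log n).$$

*Proof.* For the upper bound, use the vertices of an $n$-universal graph as labels. The checker verifies that each transition maps to an edge with the right decorations.

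For the lower bound, assume $r(\phi)\ge1$. Fix a system $T_0$ with a winning table in which every vertex of $B_\phi$ occurs; a disjoint union will do. Take the graphs $G_\pi$ of a largest fan and add a copy of $T_0$. Give each vertex of $G_\pi$ additional transitions into $T_0$, copied from a state of $T_0$ with the same decoration.

Now every state has a successor and every diamond in the domain has a permitted transition, so we have a table. It is winning, because all new cycles lie in $T_0$. If a checker used fewer than $(m/3)^{r(\phi)}$ labels, Lemma 1 would give a table with a losing cycle in which no view has changed. This contradicts soundness.

It remains to compute $B_\phi$. By deleting surplus transitions, we may look for a given decoration or edge in tables of bounded branching. The unfoldings of these tables form a regular tree language once infinite tables are admitted. By Rabin's theorem its emptiness is decidable, and if it is nonempty it contains the unfolding of a finite table. ∎

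**Example 2.** Suppose that every play which enters and leaves a state meets there one of $k$ fixed formulas. Then $r(\phi)\le k$. To see this, note that some power of each member of a fan carries a lost cycle of positions through one of these formulas at the common starting point. Two such cycles through the same formula could be concatenated, giving a losing mixture.

Thus $r(\phi)\le1$ for $\phi=Q_1X_1\dots Q_dX_d.\,\psi$, where $\psi$ is a positive Boolean combination of propositions and formulas $\langle a\rangle X_i$ and $[a]X_i$. This holds however large the nesting depth is.

On the other hand, let $k\ge2$ and consider $\mu X.\,P\vee[a]^kX$ over a single action. It has nesting depth one and fan number $k$. For the upper bound, a play can enter a state with only $k$ different formulas. For the lower bound, let $w_i$, for $0\le i<k$, run through states $0,\dots,2k-1$, with $P$ true exactly at the states $k+j$ with $0\le j<k$ and $j\ne i$. Put all positions except false propositions in the domain, and choose $P$ wherever it is true. On $w_i$, the play that unfolds the fixpoint at the states congruent to $i$ modulo $k$ is lost. On a mixture, every play reaches $P$. In particular $w_0\cdots w_{k-1}$ carries a winning table, so these cycles lie in $B_\phi$.

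### 3.3 Local certification of linear-time properties

A *fan for a language $L$* of size $r$ consists of nonempty words $u_1,w_1,\dots,u_r,w_r$ such that for every $i$:

- **F1.** $u_iw_i^\omega\notin L$;
- **F2.** $u_iw_{j_1}w_{j_2}\cdots\in L$ whenever $j_1,j_2,\dots$ is not eventually constant;
- **F3.** every prefix of $u_iw_i^\omega$ is a prefix of a word in $L$.

For $r\ge2$, F3 follows from F2. Write $r(L)$ for the largest size of a fan. For ω-regular $L$ it is $0$ exactly when $L$ is a safety property, and it is finite by Proposition 1 below.

**Corollary 2.** *For every fixed nonempty ω-regular language $L$,*
$$r(L)\log n-O(1)\ \le\ \log N_L(n)\ \le\ r(L)\log n+O(\log\log n).$$

*Proof.* Take a deterministic parity automaton for $L$, with transition function $\delta$, in which every state is reachable by a nonempty word or is the initial state $q_0$. Call a state *live* if some word is accepted from it. The vertices of $B_L$ are the sets of live states. There is an $a$-edge from $T$ to $T'$ whenever $\delta(T,a)\subseteq T'$. A cycle at $T$ spelling $w$ is losing if $w^\omega$ is rejected from some state of $T$. This is a cycle condition.

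A fan $w_1,\dots,w_r$ at $T$ gives a fan for $L$. Choose $q_i\in T$ rejecting $w_i^\omega$, and let $u_i$ be a word leading to $q_i$, followed by $w_i$. Then F1 holds, and F3 holds because all states in $T$ are live. If F2 failed, then by regularity it would fail for an ultimately periodic sequence of indices, whose period would be a losing mixture. So $B_L$ has fan number at most $r(L)$.

Given a system satisfying $L$, map each of its states to the set of automaton states that can be reached there. This makes it a good $B_L$-graph. Use the vertices of an $n$-universal graph as labels. Check that transitions map to edges, and that the initial state lies over a set containing $q_0$. This checker is sound, since a system violating $L$ does so along a lasso, whose cycle would map to a losing cycle.

For the lower bound, take a fan of size $r=r(L)\ge1$ and extend the graphs $G_\pi$ as follows.

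- If $r\ge2$, add an initial state with a path spelling $u_i$ to every main vertex, for every $i$. Add a cycle spelling $w_1w_2$, and a path spelling $w_1$ from every main vertex to its start. By F2, the result satisfies $L$.
- If $r=1$, add a path spelling $u_1$ from an initial state to the first main vertex. By F3, we can append a lasso of bounded size to the last main vertex so that the result satisfies $L$.

These systems have $O(m)$ states. With fewer than $(m/3)^r$ labels, apply Lemma 1 and delete the initial state of the second copy. We obtain an accepted system with a path spelling $u_iw_i^\omega$, contrary to F1. ∎

**Example 3.** Consider the property that a word is not eventually constant, over an alphabet with at least two letters. Each $w_i$ in a fan is a power of a single letter, and these letters differ. The letters themselves form a fan, so the fan number is the size of the alphabet. Hence the LTL formula $\mathsf{GF}\bigvee_{i\le k}(p_i\leftrightarrow\mathsf X\neg p_i)$, of size $O(k)$, needs $2^k\log n-O(1)$ bits per state when valuations label the transitions.

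Now consider the property that infinitely often two consecutive letters are equal. The words $ab$ and $ba$ form a fan. In any fan, the first letter $b_i$ of $w_i$ differs from its last letter $a_i$. By F2, the relation $a_i\ne b_j$ between indices has no cycles other than loops. We can therefore number the fan so that $a_i=b_j$ for $i<j$. A third member would give $a_2=b_3=a_1=b_2$, which is impossible.

So the coefficient of $\log n$ is $2$ for every alphabet with at least two letters. Yet Büchi automata for this property or its complement need more and more states as the alphabet grows, since different letters must act differently.

## 4 Computing labels via Green's relations

We now prove the upper bound of Theorem 1. Fix a cycle condition with fan number $r$.

### 4.1 Values of paths

The *value* of a nonempty path of $B$ consists of its source, its target and its image in the syntactic semigroup of the language of losing cycles. The values form a finite semigroup $S$, after adding a zero for products whose endpoints do not match. Let $S^1$ be $S$ with a new identity $1$, the value of empty paths. A path in a $B$-graph has the value of its image.

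Whether a path is a losing cycle depends only on its value, so we may speak of losing values. Members of a fan have different values, since otherwise $w_iw_j$ would have the losing value of $w_i^2$. Hence $r\le|S|$. We can compute $r$ by testing each set of values, keeping track of which members a product has used.

Write $x\le_{\mathcal L}y$, $x\le_{\mathcal R}y$ and $x\le_{\mathcal J}y$ if $x$ lies in $S^1y$, $yS^1$ and $S^1yS^1$, respectively. Use $\sim$ for the associated equivalences and $<$ for the strict parts. Right multiplication preserves $\sim_{\mathcal L}$, and left multiplication preserves $\sim_{\mathcal R}$. We need four standard facts about finite semigroups [14].

- **G1.** If $x\le_{\mathcal L}y$ and $x\sim_{\mathcal J}y$, then $x\sim_{\mathcal L}y$.
- **G2.** If $xz\sim_{\mathcal J}x$, then $y\mapsto yz$ is a bijection from $S^1x$ to $S^1xz$, and $yz\sim_{\mathcal J}y$ for every $y\in S^1x$.
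- **G3.** If $x\sim_{\mathcal J}z\sim_{\mathcal J}xz$, there is an idempotent $e$ with $e\sim_{\mathcal L}x$ and $e\sim_{\mathcal R}z$. In particular $ez=z$.
- **G4.** Two $\mathcal J$-equivalent idempotents can be written as $xy$ and $yx$.

Call $x\in S$ *bad* if it is $\mathcal J$-equivalent to a losing idempotent. By G4 and invariance under rotation, bad idempotents are losing. Thus a cycle is losing exactly when the idempotent power of its value is bad.

### 4.2 Labels

A *label* $\Lambda$ assigns to every bad $x$ a dyadic rational $c(x)\in[0,1)$, its *code*. It also assigns a bit $b(x,y)$ to every bad $x$ and every $y\in S^1$, subject to $b(x,1)=0$ and $b(x,x)=1$. Put $\Lambda(x,y)=(c(x),b(x,y))$ and order these pairs lexicographically. Then
$$\Lambda(x,1)<\Lambda(x,x).\tag{1}$$
The *length* of $\Lambda$ is the total number of binary digits of its distinct codes, where the code $0$ has none.

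For bad $x$ let
$$P(x)=\{(x',y'):\ x'\text{ bad},\ x'<_{\mathcal L}x,\ y'\le_{\mathcal L}x\}.$$
This set depends only on the $\mathcal L$-class of $x$. If $(x',y')\in P(x)$, then $x'<_{\mathcal J}x$ by G1, and $P(x')\subseteq P(x)$. If $xz\sim_{\mathcal J}x$, then multiplication by $z$ is a bijection from $P(x)$ to $P(xz)$, by G1 and G2.

A *step* is a triple $(\Lambda,z,\Lambda')$ with $z\in S$. It is *tight at* a bad $x$ if $xz\sim_{\mathcal J}x$ and
$$\Lambda(x',y')=\Lambda'(x'z,y'z)\quad\text{for all }(x',y')\in P(x).$$
It is *correct at* $x$ if it is not tight at $x$, or if
$$\Lambda(x,y)\ge\Lambda'(xz,yz)\quad\text{for all }y\in S^1.$$
So, as in a lexicographic order, the entries for $x$ matter only while the entries below $x$ stay the same.

**Lemma 2.** *Let $(\Lambda_{j-1},z_j,\Lambda_j)$, for $1\le j\le m$, be steps that are correct at all bad elements $<_{\mathcal J}x$. Put $z=z_1\cdots z_m$, and suppose that $(\Lambda_0,z,\Lambda_m)$ is tight at $x$. Then the $j$-th step is tight at $xz_1\cdots z_{j-1}$. If the steps are also correct at all elements $\sim_{\mathcal J}x$, then $\Lambda_0(x,y)\ge\Lambda_m(xz,yz)$ for all $y$.*

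*Proof.* We use induction along $<_{\mathcal J}$. Let $(x',y')\in P(x)$. The composite step is tight at $x'$, so by induction the $j$-th step is tight at $x'z_1\cdots z_{j-1}$. By correctness, the sequence
$$\Lambda_j(x'z_1\cdots z_j,\ y'z_1\cdots z_j),\qquad 0\le j\le m,$$
is non-increasing. Its ends agree, so it is constant.

Since multiplication by $z_1\cdots z_{j-1}$ maps $P(x)$ onto $P(xz_1\cdots z_{j-1})$, the first claim follows. The second follows by applying correctness to each step. ∎

**Lemma 3.** *Suppose a sequence of steps leads from $\Lambda$ back to $\Lambda$, with product a bad idempotent $f$. Then $(\Lambda,f,\Lambda)$ is tight at $f$, and some step is incorrect at a bad element $\le_{\mathcal J}f$.*

*Proof.* Tightness holds because $yf=y$ for all $y\le_{\mathcal L}f$. If all steps were correct at all bad elements $\le_{\mathcal J}f$, Lemma 2 would give $\Lambda(f,1)\ge\Lambda(f,f)$, contrary to (1). ∎

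**The universal graph.** The vertices of $U_n$ are the pairs $(\beta,\Lambda)$, where $\beta$ is a vertex of $B$ and $\Lambda$ has length at most
$$r\log n+|S|(\log|S|+1).\tag{2}$$
An edge of $B$ from $\beta$ to $\beta'$ with value $a$ gives an edge from $(\beta,\Lambda)$ to $(\beta',\Lambda')$ if $(\Lambda,a,\Lambda')$ is correct at every bad element.

The graph $U_n$ is good, by Lemma 3 applied to a suitable power of a losing cycle. A label is determined by the lengths of its at most $|S|$ distinct codes, their digits, and a bounded amount of further information. So $U_n$ has $O(n^r\log^{|S|}n)$ vertices. It remains to map every good $B$-graph $G$ with at most $n$ vertices into $U_n$.

### 4.3 Labelling a good graph

A *thread* is a vertex of $G$ together with the $\mathcal L$-class of a bad element. We write $(v,x)$ for the thread given by $v$ and the class of $x$. There are at most $n|S|$ threads.

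We define the labels $\Lambda_v$ for one bad $\mathcal J$-class $J$ at a time, after all classes below it. At that stage, tightness at elements of $J$ already makes sense.

**Depth.** The vertices of the graph $G_J$ are the threads $(v,x)$ with $x\in J$. An edge from $v$ to $v'$ with value $a$ gives an edge from $(v,x)$ to $(v',xa)$ if $(\Lambda_v,a,\Lambda_{v'})$ is tight at $x$. This does not depend on the representative $x$.

The value of a path in $G_J$ is $\ge_{\mathcal J}$ the elements of $J$. Call the path *full* if its value lies in $J$. A path with a full subpath is full. No cycle of $G_J$ is full, for then all its powers would be full and it would lie over a losing cycle.

The *depth* $d(v,x)$ is the largest number of full paths that can be traversed one after another from $(v,x)$. It is finite, never increases along an edge, and strictly decreases along a full path.

**Codes.** A *block* is a connected component of $G_J$, ignoring directions. A *level* is the set of all threads of a given depth in a given block.

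For a block $K$, divide $[0,1]$ into consecutive intervals of length $|D|/|K|$, one for each level $D$, in order of increasing depth. The level of depth $0$ receives code $0$. Every other level $D$ receives a dyadic rational in the interior of its interval with at most $\log(|K|/|D|)+1$ digits. Within a block, codes strictly increase with depth. Let $c_v(x)$ be the code of the level of $(v,x)$.

**Bits.** Put $b_v(x,y)=1$ if some path from $(v,x)$, possibly empty, stays in its level and has a value $z$ with $yz\le_{\mathcal J}x$. The empty path gives $b_v(x,x)=1$. No path within a level is full, so $b_v(x,1)=0$.

**Lemma 4.** *For every edge of $G$ from $v$ to $v'$ with value $a$, the step $(\Lambda_v,a,\Lambda_{v'})$ is correct at every bad $x$.*

*Proof.* If the step is tight at $x$, then $(v,x)$ has an edge to $(v',xa)$, so $c_v(x)\ge c_{v'}(xa)$. If the codes are equal, the edge stays within a level. Prefixing it to a path witnessing $b_{v'}(xa,ya)=1$ then shows that $b_v(x,y)=1$. ∎

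### 4.4 The length of the labels

For a level $D$ in a block $K$, define the possibly empty interval
$$I(D)=\bigl(\log|D|,\ \log|K|-\log|S|\,\bigr]\ \subseteq\ (0,\log n].$$
Think of it as the range of scales at which the code of $D$ carries information. That code has at most $|I(D)|+\log|S|+1$ digits, where $|I(D)|$ is the length of the interval. We show that at most $r$ such intervals overlap at any vertex.

**Lemma 5.** *Let $x'<_{\mathcal L}x$ be bad, with $x\in J$.*

1. *If a path of $G_J$ with value $z$ leads from $(v,x)$ to $(v',xz)$, then $(v,x')$ and $(v',x'z)$ lie in the same level.*
2. *If $D$ and $D'$ are the levels of $(v,x)$ and $(v,x')$, then $I(D)\cap I(D')=\emptyset$.*

*Proof.* For the first claim it suffices to consider one edge. Being tight at $x$, it is tight at $x'$, so the two threads are in the same block. Their codes agree because $(x',x')\in P(x)$. Hence they are in the same level.

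For the second claim, let $K$ be the block of $(v,x)$. We show that for every thread $(u,s)\in K$ there is a bad $s'<_{\mathcal L}s$ with $(u,s')\in D'$. This holds for $(v,x)$. It passes forwards along edges by the first claim. It also passes backwards, because multiplication by the value $a$ of an edge maps the bad elements $<_{\mathcal L}s$ onto the bad elements $<_{\mathcal L}sa$.

Thus every vertex carrying a thread of $K$ carries a thread of $D'$, and $|K|\le|S|\,|D'|$. So every point of $I(D)$ is at most $\log|D'|$, and every point of $I(D')$ is larger. ∎

**Lemma 6.** *Let $v$ be a vertex and $\theta$ a real number. Let $D_1,\dots,D_k$ be distinct levels of positive depth, each containing a thread at $v$, with $\theta\in I(D_i)$ for all $i$. Then $k\le r$.*

*Proof.* Let $(v,x_i)\in D_i$. Choose a full path $p_i$ from this thread along which the depth falls by exactly one. Let $z_i$ be its value and $v_i$ its last vertex in $G$.

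By G3 there is an idempotent $e_i$ with $e_i\sim_{\mathcal L}x_i$, $e_i\sim_{\mathcal R}z_i$ and $e_iz_i=z_i$. It is bad, hence losing. It is the value of a cycle of $B$ starting at the image of $v$. We claim that these $k$ cycles form a fan.

*Replacing paths by loops.* The path $p_i$ starts at the thread $(v,e_i)$, so the step $(\Lambda_v,z_i,\Lambda_{v_i})$ is tight at $e_i$. Since $e_iz_i=z_i$, this gives
$$\Lambda_v(xe_i,ye_i)=\Lambda_{v_i}(xz_i,yz_i)\tag{3}$$
for all $x,y\in S^1$ such that $xe_i$ is bad and $xe_i<_{\mathcal J}e_i$.

Call $(\Lambda_v,z_i,\Lambda_{v_i})$ the *real* step and $(\Lambda_v,e_i,\Lambda_v)$ the *virtual* step with index $i$. They have the following properties.

- The real step is correct at every bad element, by Lemmas 2 and 4.
- The virtual step is tight at a bad $x$ exactly when the real step is. Indeed, $xe_i\sim_{\mathcal R}xz_i$, so the conditions $xe_i\sim_{\mathcal J}x$ and $xz_i\sim_{\mathcal J}x$ are equivalent. When they hold, every $(x',y')\in P(x)$ satisfies $x'e_i\sim_{\mathcal J}x'<_{\mathcal J}x\le_{\mathcal J}e_i$, and (3) applies to it.
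- The virtual step is correct at every bad $x<_{\mathcal J}e_i$, by the previous two properties and (3).

*A losing mixture.* Suppose that a product involving two different indices is losing. Passing to a power, we obtain a bad idempotent
$$f=e_{i_1}\cdots e_{i_m}$$
that involves two different indices. Let $J$ be its $\mathcal J$-class. Put $f_j=fe_{i_1}\cdots e_{i_j}$, so that $f_0=f_m=f$ and all $f_j$ lie in $J$.

The corresponding virtual steps are correct at all bad elements $<_{\mathcal J}f$. By Lemma 3 they cannot all be correct on $J$ as well. Hence $e_{i_j}\in J$ for at least one $j$.

By Lemmas 2 and 3, the $j$-th virtual step is tight at $f_{j-1}$. Write $i=i_j$. The real step with index $i$ is then tight at $f_{j-1}$ too. By Lemma 2, the path of $G$ underlying $p_i$ lifts to a path of $G_J$ from $(v,f_{j-1})$ to the thread
$$t=(v_i,f_{j-1}z_i)=(v_i,f_jz_i).$$
There are two cases.

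- **(A)** Suppose $e_i\in J$. Then $f_j\sim_{\mathcal L}e_i$ by G1, so $(v,f_j)=(v,x_i)\in D_i$. The path $p_i$ leads from this thread to $t$, and $d(t)=d(v,f_j)-1$. The lifted path from $(v,f_{j-1})$ is full, so $d(v,f_{j-1})\ge d(t)+1=d(v,f_j)$.
- **(B)** Suppose $f<_{\mathcal J}e_i$. Then $f_j<_{\mathcal L}e_i$. By Lemma 5(1) applied to $p_i$, the threads $(v,f_j)$ and $t$ lie in the same level. So $d(v,f_{j-1})\ge d(t)=d(v,f_j)$.

In both cases $(v,f_{j-1})$ and $(v,f_j)$ lie in the same block, and the depth does not increase. Since $f_0=f_m$, all threads $(v,f_j)$ lie in a single level $D$.

Case (A) occurs at least once, so $D$ is one of the $D_i$ and $\theta\in I(D)$. In case (B), Lemma 5(2) would give $I(D)\cap I(D_{i_j})=\emptyset$, although both intervals contain $\theta$. So case (A) holds for every $j$, and all the $D_{i_j}$ equal $D$. This contradicts the presence of two different indices. ∎

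*Proof of the upper bound of Theorem 1.* At most $|S|$ levels contain a thread at $v$. By Lemma 6, the intervals of those with positive depth have total length at most $r\log n$. Hence the length of $\Lambda_v$ is at most (2). By Lemma 4, the labels define a morphism from $G$ into $U_n$. ∎

### 4.5 Computing the fan number

**Proposition 1.** *If $L$ is given by a deterministic parity automaton with state set $Q$, then $r(L)\le|Q|$. Given the automaton and $k$, deciding whether $r(L)\ge k$ is PSPACE-complete.*

*Proof.* In a fan we may replace each $w_i$ by a power and extend $u_i$ by a power of $w_i$. So we may assume that $w_i$ loops on the state $q_i$ reached by $u_i$. By F1, the largest priority on this loop is odd. If $q_i=q_j$ for $i\ne j$, then $u_i(w_iw_j)^\omega$ is rejected, contrary to F2. Hence $r(L)\le|Q|$.

For membership in PSPACE, guess the words letter by letter. Keep only the states $q_i$ and the effect of each $w_i$, that is, its target and largest priority from every state. These effects define a graph on $Q$ with edges indexed by $1,\dots,k$. Condition F2 fails exactly when a cycle reachable from some $q_i$ uses two indices and has odd largest priority. This can be tested with strongly connected components. Conditions F1 and F3 are tested directly. Savitch's theorem removes the guessing.

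For hardness, we reduce from nonemptiness of the intersection of deterministic finite automata $A_1,\dots,A_k$, which is PSPACE-complete [10]. Assume $k\ge2$, and add separators $c_1,\dots,c_k$ to their alphabet. Let $L$ consist of the words such that, for some $i$:

- the first letter is $c_i$;
- every segment between consecutive separators is accepted by $A_i$;
- there are either finitely many separators or infinitely many different from $c_i$.

This language has a deterministic parity automaton of polynomial size. If all the $A_i$ accept $x$, then $u_i=c_i$ and $w_i=xc_i$ form a fan of size $k$.

Conversely, take a fan of size $k$. By F1 and F3, if $u_j$ starts with $c_i$, then $w_j$ contains $c_i$ and no other separator. By F2, two members cannot have the same $i$, so every $c_i$ begins some $u_j$. Applying F2 to the words $u_j(w_1w_2)^\omega$ shows that any segment between consecutive separators of $(w_1w_2)^\omega$ is accepted by every $A_i$. ∎
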